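# A Square-Root Law for Ensemble Nyström with Uniform Sampling

Claude

*Autonomous unpublished manuscript*

The Nyström method [18] approximates an $n\times n$ kernel matrix from $l$ of its columns, at the price of factoring an $l\times l$ matrix. The Ensemble Nyström method of Kumar, Mohri and Talwalkar [11] spreads $pl$ columns over $p$ experts, factors only $p$ small diagonal blocks, and mixes the results. Its authors observed that the error stops falling after a few experts, even with optimal mixture weights. They asked why this happens, where the error settles, and whether it can be driven to zero, in the hope of finding better ensembles.

This paper answers these questions in the worst case, for a class of methods much wider than weighted averages. We allow any rule that computes entry $(i,j)$ from rows $i$ and $j$ of the sampled columns, the $p$ diagonal blocks, and $s$ trained parameters. A parameter is either a bit, which may be used in any way, or a real coefficient in a linear combination. The rule may be nonlinear, and its training may inspect the whole matrix.

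For matrices with unit diagonal and disjoint, uniformly sampled blocks, we prove that the best worst-case Frobenius error of such a rule is

$$\frac{n}{\sqrt m},\qquad m=\lceil l+\sqrt s\,\rceil,$$

up to a factor $O(\log^2(2pm))$. This holds when $\sqrt s\le pl$, $p\le 2^m$ and $n$ is large enough. Thus, up to logarithms, an ensemble is worth $l+\sqrt s$ columns, although it reads $pl$ of them. The lower bound already holds for the linear and the Gaussian kernel, on data from a high-dimensional sphere. It concerns rules that use kernel values and not the coordinates of the data.

Trained mixture weights have $s=p$. The law therefore places the end of the observed plateau near $p=l^2$. We exhibit data on which the optimally weighted ensemble gains at most a logarithmic factor from its first $l^2$ experts, and yet is exact with $O(l^2\log^4 l)$ experts.

Sect. 1 defines the rules. Sect. 2 proves two upper bounds and then the main result, Theorem 4. Sect. 3 draws consequences for mixture weights, structured cores and distributed regression. Sect. 4 lists open questions, and Sect. 5 discusses earlier work.

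## 1 Algorithms

For a matrix $\mathbf T$, we write $\mathbf T_{(i)}$ for its $i$th row, $\mathbf T[I,J]$ for a submatrix and $\mathbf T^+$ for its pseudo-inverse. Throughout, $\mathbf K=\mathbf X^\top\mathbf X\in\mathbb R^{n\times n}$ is symmetric positive semidefinite (SPSD) with unit diagonal.

We draw $pl$ indices, the *landmarks*, uniformly without replacement and split them in order into blocks $S_1,\dots,S_p$ of size $l$. Let $\mathbf C$ be the $n\times pl$ matrix of sampled columns, let $\mathbf W_r=\mathbf K[S_r,S_r]$, and let $\bar S$ be the set of unsampled indices. The diagonal and the sampled rows and columns are known exactly, so we measure error on the remaining entries:

$$\|\mathbf T\|_\circ^2=\sum_{i,j\in\bar S,\ i\ne j}\mathbf T_{ij}^2 .$$

Every lower bound for $\|\cdot\|_\circ$ also holds for the Frobenius norm $\|\cdot\|_F$.

### 1.1 Standard Nyström method

The Nyström approximation on an index set $S$ is

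$$\widetilde{\mathbf K}_S=\mathbf K[:,S]\,\mathbf K[S,S]^+\,\mathbf K[S,:]=\mathbf X^\top\mathbf P_S\mathbf X,$$

where $\mathbf P_S$ projects onto the span of the columns of $\mathbf X$ indexed by $S$. In any approximation of the form $\mathbf C\mathbf U\mathbf C^\top$, we call $\mathbf U$ the *core*.

### 1.2 Ensemble Nyström

The ensemble of [11] is $\sum_{r=1}^p\mu_r\widetilde{\mathbf K}_{S_r}$, where each $\mathbf W_r$ may first be truncated to a lower rank. The weights are equal, or are fitted on validation columns by exponential weighting or ridge regression. The *optimal weights* minimize the Frobenius error over $\mu\in\mathbb R^p$.

### 1.3 General combination rules

For distinct $i,j\in\bar S$, let

$$o_{ij}=(i,\ j,\ \mathbf C_{(i)},\ \mathbf C_{(j)},\ \mathbf W_1,\dots,\mathbf W_p).$$

**Definition 1.** A *rule of size $s$* consists of integers $b,q\ge0$ with $b+q\le s$, and measurable real functions $F_{\beta,h}$ for $\beta\in\{0,1\}^b$ and $0\le h\le q$. Its outputs and its error are

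$$\widetilde{\mathbf K}_{ij}(\beta,\mu)=F_{\beta,0}(o_{ij})+\sum_{h=1}^q\mu_hF_{\beta,h}(o_{ij}),\qquad
\operatorname{err}(\mathbf K)=\min_{\beta,\ \mu\in\mathbb R^q}\|\mathbf K-\widetilde{\mathbf K}(\beta,\mu)\|_\circ .$$

The functions may depend on the sets $S_r$, the kernel function, the data distribution, and randomness independent of the data. The minimum represents ideal training with full knowledge of $\mathbf K$. Table 1 gives examples.

| Method | Size |
|---|---|
| Equal weights, or any core computed from $\mathbf W_1,\dots,\mathbf W_p$ | $0$ |
| Entrywise medians, or gating by the experts' predictive variances | $0$ |
| Exponential, ridge regression or optimal weights | $p$ |
| Standard Nyström on $k$ of the landmarks | $k^2$ |
| A core with $e$ nonzero entries in trained positions | $e(1+2\lceil\log_2 pl\rceil)$ |
| Any trained program or network of $b$ bits applied to $o_{ij}$ | $b$ |

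**Table 1** Examples of combination rules.

Two restrictions of the model are essential. First, overlapping blocks could reveal a large principal submatrix at no charge. Second, access to coordinates would permit random Fourier features [12], which need no training.

## 2 Theoretical Analysis

We use the following standard facts [6, 2, 13]. Here $\mathcal W_l(\nu)$ is the law of $\mathbf Z^\top\mathbf Z$ for a $\nu\times l$ standard Gaussian matrix $\mathbf Z$.

**Theorem 1.**

*(a) If $\nu\ge l$, then $\mathbb E\|\mathbf Z\|_2\le\sqrt\nu+\sqrt l$. With probability at least $1-2e^{-u^2/2}$, all singular values of $\mathbf Z$ are within $\sqrt l+u$ of $\sqrt\nu$.*

*(b) A $\lambda$-Lipschitz function $\rho$ of a standard Gaussian vector satisfies $\operatorname{Var}\rho\le\lambda^2$ and $\Pr[\rho\le\mathbb E\rho-u]\le e^{-u^2/(2\lambda^2)}$.*

*(c) If $\nu>l+3$, then $\mathbf Y\sim\mathcal W_l(\nu)$ has density proportional to $\det(\mathbf Y)^{(\nu-l-1)/2}e^{-\operatorname{tr}\mathbf Y/2}$, and*

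$$\mathbb E\mathbf Y=\nu\mathbf I,\qquad \mathbb E\mathbf Y^2=\nu(\nu+l+1)\mathbf I,$$

$$\mathbb E\mathbf Y^{-1}=\frac{\mathbf I}{\nu-l-1},\qquad \mathbb E\mathbf Y^{-2}=\frac{(\nu-1)\,\mathbf I}{(\nu-l)(\nu-l-1)(\nu-l-3)}.$$

### 2.1 Standard Nyström method

The upper half of the law follows from the matrix sampling argument used in [8, 11].

**Theorem 2.** *If $\sqrt s\le pl$, there is a rule of size $s$ such that $\mathbb E\operatorname{err}(\mathbf K)^2\le 3n^2/(l+\sqrt s)$ for every SPSD matrix $\mathbf K$ with unit diagonal.*

*Proof.* Let $S$ consist of the first $k=\max\{l,\lfloor\sqrt s\rfloor\}\ge(l+\sqrt s)/3$ landmarks. The approximation $\widetilde{\mathbf K}_S$ is a rule of size $0$ if $k=l$, and of size $k^2\le s$ otherwise. Let $\mathbf X_S$ hold the corresponding columns of $\mathbf X$ and put $\mathbf Q=\mathbf I-\mathbf P_S$. Since $\mathbf Q\mathbf X_S=0$,

$$\|\mathbf K-\widetilde{\mathbf K}_S\|_F=\|\mathbf Q\mathbf X\mathbf X^\top\mathbf Q\|_F\le\Big\|\mathbf X\mathbf X^\top-\frac nk\mathbf X_S\mathbf X_S^\top\Big\|_F .$$

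The last expression is the deviation of a mean of $k$ matrices of norm $n$, sampled without replacement. Hence

$$\mathbb E\|\mathbf K-\widetilde{\mathbf K}_S\|_F^2\le n^2/k. \tag{1}$$

∎

### 2.2 Ensemble Nyström method

Scalar mixture weights attain the same rate if experts may use subsets of their blocks.

**Theorem 3.** *Let $l\ge2$, and let $\mathbf K$ be SPSD with unit diagonal and no zero entries. Take as experts $\widetilde{\mathbf K}_{S_1}$ and, for each $r$, the three Nyström approximations on the nonempty subsets of the first two indices of $S_r$. The best real linear combination $\widetilde{\mathbf K}$ of these $3p+1$ experts satisfies*

$$\mathbb E\|\mathbf K-\widetilde{\mathbf K}\|_\circ^2\le\frac{5n^2}{l+\sqrt p}.$$

*Proof.* Let $\mathbf z_r,\mathbf z_r'$ be the two chosen columns of $\mathbf X$ in block $r$, with inner product $\alpha\neq0$. If $|\alpha|<1$, the projector onto their span is

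$$\frac{\mathbf z_r\mathbf z_r^\top+\mathbf z_r'\mathbf z_r'^\top-\alpha(\mathbf z_r\mathbf z_r'^\top+\mathbf z_r'\mathbf z_r^\top)}{1-\alpha^2}.$$

So $\mathbf z_r\mathbf z_r'^\top+\mathbf z_r'\mathbf z_r^\top$ is a combination of the three experts' projectors. The same is clear if $|\alpha|=1$.

Let $\Theta_0$ project onto the eigenvectors of $\mathbf X\mathbf X^\top$ with eigenvalue above $n/\sqrt p$. The eigenvalues sum to $n$, so

$$\|\Theta_0\|_F^2\le\sqrt p,\qquad \|\mathbf X^\top(\mathbf I-\Theta_0)\mathbf X\|_F^2\le n^2/\sqrt p.$$

Define $\Theta_r=\Theta_{r-1}-(\mathbf z_r^\top\Theta_{r-1}\mathbf z_r')\,\mathbf z_r\mathbf z_r'^\top$. Given the earlier pairs, pair $r$ is uniform on a set of at most $n^2$ ordered pairs that contains all pairs of distinct elements of $\bar S$. Therefore

$$\mathbb E\|\Theta_{r-1}\|_F^2-\mathbb E\|\Theta_r\|_F^2=\mathbb E(\mathbf z_r^\top\Theta_{r-1}\mathbf z_r')^2\ge n^{-2}\,\mathbb E\|\mathbf X^\top\Theta_{r-1}\mathbf X\|_\circ^2 .$$

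Summing over $r$ shows that $\mathbb E\|\mathbf X^\top\Theta_r\mathbf X\|_\circ^2\le n^2/\sqrt p$ for some $r<p$. Then $\mathbf X^\top(\Theta_0-\Theta_r)\mathbf X$ has expected squared error at most $4n^2/\sqrt p$. Its symmetric part has no larger error and is a combination of the experts. By (1), $\widetilde{\mathbf K}_{S_1}$ alone gives $n^2/l$. The smaller of the two bounds is at most $5n^2/(l+\sqrt p)$. ∎

### 2.3 General combination rules

For $L\ge1$, call a function $f$ on $[-1,1]$ *$L$-regular* if $f(\langle\mathbf x,\mathbf x'\rangle)$ is an SPSD kernel on every unit sphere, $f(1)=1$, and $1/L\le f'\le L$ on $[-1/3,1/3]$. The linear kernel $f(u)=u$ is $1$-regular. Gaussian and Laplace kernels of any fixed bandwidth are $L$-regular for some $L$.

**Theorem 4.** *For each $L\ge1$ there are constants $c,c'>0$ with the following property. Let $l,p\ge1$ and $s\ge0$, and put*

$$m=\lceil l+\sqrt s\,\rceil,\qquad \Lambda=\frac{\log(2pm)}{\log(2m/l)} .$$

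*Suppose $p\le2^m$ and $n\ge\max\{2pl,\,c'm\}$. There is a distribution on the unit sphere of $\mathbb R^D$, with $l<D\le c'm\Lambda^2$, that depends only on $l,p,s,L$ and satisfies the following. If $\mathbf x_1,\dots,\mathbf x_n$ are drawn independently from it, $f$ is $L$-regular, and $\mathbf K_{ij}=f(\langle\mathbf x_i,\mathbf x_j\rangle)$, then for each rule of size $s$,*

$$\Pr\left[\operatorname{err}(\mathbf K)\ge\frac{c\,n}{\Lambda^2\sqrt m}\right]\ge0.98 .$$

Note that $1\le\Lambda\le\log_2(2pm)$.

The data will be normalized Gaussian vectors with $t$ different variance levels. We fix $2N$ unsampled points, with $N$ of order $m$, and perturb their Gram matrices at all levels at once. The perturbation moves $N^2$ entries of $\mathbf K$ independently, but barely changes the law of what the rule observes. Only the trained parameters can respond to it, and there are too few of them.

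**Construction.** Set

$$N=\lceil100L^2\rceil\,m,\qquad d=800N,\qquad t=\lceil2\Lambda\rceil+1,\qquad \eta=\frac1{700L^2}.$$

The assumption $p\le2^m$ gives $\Lambda\le 2m$, so $3\le t\le4\Lambda\le N$. For $a=1,\dots,t$, let

$$\sigma_a=a^2,\qquad d_a=d\,\lceil t^2/a^2\rceil .$$

Then $D=\sum_ad_a\le4dt^2$ and $\tau=\sum_a\sigma_ad_a\le2dt^3$. With independent standard Gaussian vectors $\mathbf g_{ia}\in\mathbb R^{d_a}$, define

$$\mathbf y_i=(\sqrt{\sigma_1}\,\mathbf g_{i1},\dots,\sqrt{\sigma_t}\,\mathbf g_{it}),\qquad \mathbf x_i=\mathbf y_i/\|\mathbf y_i\|.$$

Condition on the sets $S_r$ and on the rule's own randomness. Fix disjoint sets $I,J\subset\bar S$ of size $N$. Let $\mathbf A_a$ be the Gram matrix of $(\mathbf g_{ia})_{i\in I\cup J}$. The matrices $\mathbf A_a\sim\mathcal W_{2N}(d_a)$ are independent, and we write $\pi$ for the density of $\mathbf A=(\mathbf A_1,\dots,\mathbf A_t)$. The Gram matrix of $(\mathbf y_i)_{i\in I\cup J}$ is $\mathbf G(\mathbf A)=\sum_a\sigma_a\mathbf A_a$.

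Call $\mathbf A$ *good* if $\|\mathbf A_a-d_a\mathbf I\|_2\le d_a/4$ for all $a$. Since $d_a\ge800N$, Theorem 1(a) with $u=\sqrt{2N}$ gives

$$\Pr[\mathbf A\text{ is not good}]\le2te^{-N}\le0.001. \tag{2}$$

For one block $S_r$, let $\widehat{\mathbf C}\in\mathbb R^{2N\times l}$ hold the inner products of the vectors $\mathbf y_i$ between $I\cup J$ and $S_r$. Let $\widehat{\mathbf W}$ hold those within $S_r$. At each level, split the landmarks into their components inside and orthogonal to the span of $(\mathbf g_{ia})_{i\in I\cup J}$. This shows that, given $\mathbf A$, the pair has the law $P_{\mathbf A}$ of

$$\widehat{\mathbf C}=\sum_a\sigma_a\mathbf A_a^{1/2}\Xi_a,\qquad \widehat{\mathbf W}=\sum_a\sigma_a(\Xi_a^\top\Xi_a+\mathbf Y_a). \tag{3}$$

Here the $\Xi_a$ are $2N\times l$ standard Gaussian matrices, $\mathbf Y_a\sim\mathcal W_l(\nu_a)$ with $\nu_a=d_a-2N$, and all are independent. The list $O$ of these pairs over all $p$ blocks has conditional law $P_{\mathbf A}^{\otimes p}$.

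**The perturbation.** Define

$$v_a=\frac1{\sigma_a}\prod_{h\ne a}\frac{\sigma_h}{\sigma_h-\sigma_a}.$$

The products are the Lagrange weights for evaluation at $0$ from the nodes $\sigma_a$, so they sum to one. For $\sigma_a=a^2$, their absolute values are $2(t!)^2/((t-a)!\,(t+a)!)\le2$. Thus

$$\sum_av_a\sigma_a=1,\qquad |v_a|\le\frac2{a^2},\qquad \sum_a\frac{v_a^2}{d_a}\le\frac7{dt^2}. \tag{4}$$

We also have the identity

$$\sum_{a=1}^t\frac{v_a\sigma_a^2}{1-\sigma_az}=\frac1{1-\sigma_1z}\prod_{a=2}^t\Big(1-\frac1{1-\sigma_az}\Big). \tag{5}$$

Indeed, both sides vanish at infinity and, since $\sigma_1=1$, have the same simple poles and residues.

For $\Gamma\in\mathbb R^{I\times J}$, put

$$\Delta=\eta t\sqrt d\begin{bmatrix}0&\Gamma\\ \Gamma^\top&0\end{bmatrix},\qquad \mathbf A^\Gamma=(\mathbf A_a+v_a\Delta)_{a\le t}.$$

By (4), $\mathbf G(\mathbf A^\Gamma)=\mathbf G(\mathbf A)+\Delta$. Call $\Gamma$ *admissible* if $\|\Gamma\|_2\le4\sqrt N$. In that case,

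$$\|v_a\Delta\|_2\le d_a/4,\qquad \|\Delta\|_F^2\le32\eta^2t^2dN^2. \tag{6}$$

The first lemma shows that all $p$ blocks together can hardly detect the perturbation.

**Lemma 1.** *If $\mathbf A$ is good and $\Gamma$ is admissible, the total variation distance between $P_{\mathbf A}^{\otimes p}$ and $P_{\mathbf A^\Gamma}^{\otimes p}$ is at most $1/200$.*

*Proof.* For $u\in[0,1]$, use (3) with $\mathbf A_a$ replaced by $\mathbf A_a(u)=\mathbf A_a+uv_a\Delta$. By (6), $\mathbf A_a(u)\succeq d_a\mathbf I/2$. For $\Omega\in\mathbb R^{2N\times l}$ and real symmetric $\mathbf T$, let

$$\phi=\operatorname{tr}(\Omega^\top\widehat{\mathbf C})+\tfrac12\operatorname{tr}(\mathbf T\widehat{\mathbf W}),\qquad \mathbf R_a=(\mathbf I-\mathrm i\sigma_a\mathbf T)^{-1}.$$

The matrices $\mathbf R_a$ commute. Gaussian integration gives the characteristic function

$$\chi_u=\mathbb Ee^{\mathrm i\phi}=\prod_a\det(\mathbf R_a)^{d_a/2}\exp\Big(-\tfrac12\sigma_a^2\operatorname{tr}\big(\mathbf A_a(u)\,\Omega\mathbf R_a\Omega^\top\big)\Big).$$

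Differentiating in $u$ and applying (5) to $\mathrm i\mathbf T$, we obtain

$$\partial_u\chi_u=-\tfrac12\operatorname{tr}\Big(\Delta\,\Omega\,\mathbf R_1\prod_{a=2}^t(\mathbf I-\mathbf R_a)\,\Omega^\top\Big)\chi_u. \tag{7}$$

We now express (7) as the Fourier transform of a small signed measure. Define

$$\mathbf M_2=(\nu_2-l-1)\mathbf Y_2^{-1}-\mathbf I,\qquad \mathbf M_a=\mathbf I-\mathbf Y_a/\nu_a\quad(a\ge3),$$

$$H_u=\frac1{2\sigma_1\sigma_2}\operatorname{tr}\Big(\Delta\,\mathbf A_1(u)^{-1/2}\,\Xi_1\,\mathbf M_2\cdots\mathbf M_t\,\Xi_2^\top\,\mathbf A_2(u)^{-1/2}\Big).$$

The function $e^{\mathrm i\phi}$ is a product with one factor for each $\Xi_a$ and each $\mathbf Y_a$. Weight each variable by its own factor, normalized to have mean one. The weighted means are

$$\Xi_a\mapsto\mathrm i\sigma_a\mathbf A_a(u)^{1/2}\Omega\mathbf R_a,\qquad \mathbf Y_a\mapsto\nu_a\mathbf R_a,\qquad \mathbf Y_a^{-1}\mapsto\frac{\mathbf R_a^{-1}}{\nu_a-l-1}.$$

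The first formula is a Gaussian integral. For the other two, the weight $e^{z\operatorname{tr}(\mathbf T\mathbf Y_a)/2}$ with small real $z$ changes the Wishart scale matrix to $(\mathbf I-z\mathbf T)^{-1}$. Theorem 1(c) then gives the formulas for such $z$. They extend analytically to a strip around the imaginary axis, and hence to $z=\mathrm i\sigma_a$.

In particular, $\mathbf M_2\mapsto\mathbf R_2^{-1}-\mathbf I$ and $\mathbf M_a\mapsto\mathbf I-\mathbf R_a$ for $a\ge3$. The variable $H_u$ is multilinear in the independent matrices $\Xi_1,\Xi_2,\mathbf M_2,\dots,\mathbf M_t$. Substituting their weighted means, and using $(\mathbf R_2^{-1}-\mathbf I)\mathbf R_2=\mathbf I-\mathbf R_2$, shows that $\mathbb E[H_ue^{\mathrm i\phi}]$ equals (7). By uniqueness of Fourier transforms, for every event $E$,

$$P_{\mathbf A^\Gamma}(E)-P_{\mathbf A}(E)=\int_0^1\mathbb E\big[H_u\,\mathbf 1_E(\widehat{\mathbf C},\widehat{\mathbf W})\big]\,du. \tag{8}$$

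It remains to bound $H_u$. By Theorem 1(c), $\mathbb E\mathbf M_a^2$ is a multiple of $\mathbf I$, with coefficient at most

$$\frac{l+2}{\nu_a-l-3}\le\theta:=\frac l{200N}.$$

Independence gives $\mathbb E\|\mathbf M_2\cdots\mathbf M_t\|_F^2\le l\theta^{t-1}$. By (6),

$$\|\mathbf A_2(u)^{-1/2}\Delta\mathbf A_1(u)^{-1/2}\|_F\le\frac{2\|\Delta\|_F}{\sqrt{d_1d_2}}\le\sqrt N.$$

Averaging over $\Xi_1$ and $\Xi_2$ therefore yields $\mathbb EH_u^2\le Nl\theta^{t-1}$. Since $(t-1)/2\ge\Lambda\ge1$ and $(l/2m)^\Lambda=1/(2pm)$,

$$\mathbb E|H_u|\le N\theta^\Lambda\le N\cdot\frac m{100N}\Big(\frac l{2m}\Big)^\Lambda=\frac1{200p}.$$

By (8), this bounds the distance for one block. The distance between the $p$-fold products is at most $p$ times as large. ∎

The second lemma shows that training cannot make up for the missing information. Put

$$w=\frac{\eta t\sqrt d}{\tau}\ge\frac{\eta}{2t^2\sqrt d},\qquad \varepsilon=\frac{Nw}{8L}.$$

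**Lemma 2.** *With probability at least $0.99$, all $\beta$ and $\mu$ satisfy $\|(\mathbf K-\widetilde{\mathbf K}(\beta,\mu))[I,J]\|_F>\varepsilon$.*

*Proof.* Let $\gamma$ be the diagonal of $\mathbf G(\mathbf A)$. For $i\in I$ and $j\in J$, the input $o_{ij}$ is a function of $(O,\gamma)$. All possible outputs on $I\times J$ thus lie in a set $\mathcal V(O,\gamma)$ that is a union of $2^b$ affine spaces of dimension at most $q$.

Extend $f$ from $[-1/3,1/3]$ to a function $\bar f$ on $\mathbb R$ with slopes in $[1/L,L]$, and define

$$\Phi(\mathbf A)_{ij}=\bar f\big(\mathbf G(\mathbf A)_{ij}/\sqrt{\gamma_i\gamma_j}\big),\qquad i\in I,\ j\in J.$$

If $\mathbf A$ is good, then $|\gamma_i-\tau|\le\tau/4$ and $|\mathbf G(\mathbf A)_{ij}|\le\tau/4$ for $i\ne j$. Hence $\Phi(\mathbf A)=\mathbf K[I,J]$.

Let $\psi(\mathbf A,O)$ be the indicator of the event that $|\gamma_i-\tau|\le\tau/4$ for all $i$ and $\Phi(\mathbf A)$ is within distance $\varepsilon$ of $\mathcal V(O,\gamma)$. By (2), it suffices to prove

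$$\zeta:=\int_{\text{good}}\pi(\mathbf A)\int\psi(\mathbf A,O)\,dP_{\mathbf A}^{\otimes p}(O)\,d\mathbf A\le0.009 .$$

*Step 1: the density changes by a controlled factor.* Let $\mathbf A$ be good and $\Gamma$ admissible. Put $\mathbf B_a=v_a\mathbf A_a^{-1/2}\Delta\mathbf A_a^{-1/2}$. Then $\|\mathbf B_a\|_2\le1/3$ and $\|\mathbf B_a\|_F^2\le2v_a^2\|\Delta\|_F^2/d_a^2$. The Wishart density, with (4) and (6), gives

$$\frac{\pi(\mathbf A^\Gamma)\,\pi(\mathbf A^{-\Gamma})}{\pi(\mathbf A)^2}=\prod_a\det(\mathbf I-\mathbf B_a^2)^{(d_a-2N-1)/2}\ge e^{-\sum_ad_a\|\mathbf B_a\|_F^2}\ge e^{-448\eta^2N^2}.$$

So for at least one sign, $\pi(\mathbf A)\le e^\kappa\pi(\mathbf A^{\pm\Gamma})$, where $\kappa=N^2/(2048L^4)\ge224\eta^2N^2$.

*Step 2: change of variables.* Combining Step 1 with Lemma 1,

$$\pi(\mathbf A)\Big(\int\psi(\mathbf A,O)\,dP_{\mathbf A}^{\otimes p}-\frac1{200}\Big)\le e^\kappa\sum_\pm\pi(\mathbf A^{\pm\Gamma})\int\psi(\mathbf A,O)\,dP_{\mathbf A^{\pm\Gamma}}^{\otimes p}.$$

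Integrate over good $\mathbf A$ and translate the variable of integration on the right. For each admissible $\Gamma$, this gives

$$\zeta\le\frac1{200}+e^\kappa\sum_\pm\mathbb E\,\psi(\mathbf A^{\mp\Gamma},O),$$

where $(\mathbf A,O)$ has its original joint law.

Now let $\Gamma$ be standard Gaussian and independent of $(\mathbf A,O)$. By Theorem 1(a) and Markov's inequality, it is admissible with probability at least $1/2$. Averaging over admissible $\Gamma$ and using symmetry,

$$\zeta\le\frac1{200}+4e^\kappa\,\mathbb E\,\psi(\mathbf A^\Gamma,O). \tag{9}$$

*Step 3: the perturbed block misses $\mathcal V$.* Fix $(\mathbf A,O)$. The perturbation leaves $\gamma$ unchanged, so $\mathcal V(O,\gamma)$ does not depend on $\Gamma$. We may assume $|\gamma_i-\tau|\le\tau/4$ for all $i$, since otherwise $\psi=0$.

The entry $\Phi(\mathbf A^\Gamma)_{ij}$ depends only on $\Gamma_{ij}$, with slopes in $[w/(2L),\,2Lw]$. The $N^2$ entries are therefore independent, and each has variance at least $w^2/(4L^2)$. Let $\rho$ be the distance from $\Phi(\mathbf A^\Gamma)$ to one of the affine spaces. Projecting orthogonally to that space, and using $q\le m^2\le N^2/2$, we get

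$$\mathbb E\rho^2\ge(N^2-q)\frac{w^2}{4L^2}\ge\frac{N^2w^2}{8L^2}.$$

The function $\rho$ is $2Lw$-Lipschitz in $\Gamma$, and $N\ge8L^2$. Theorem 1(b) gives first $\mathbb E\rho\ge Nw/(4L)=2\varepsilon$, and then

$$\Pr[\rho\le\varepsilon]\le e^{-N^2/(512L^4)}=e^{-4\kappa}.$$

There are $2^b\le 2^{m^2}\le e^\kappa$ affine spaces. Since $2\kappa>9$, inequality (9) gives $\zeta\le1/200+4e^{-2\kappa}\le0.006$. ∎

*Proof of Theorem 4.* Choose $c'$ so that $n\ge4N$ and $4dt^2\le c'm\Lambda^2$. Since $|\bar S|\ge n/2$, the set $\bar S$ contains $k\ge\max\{2,\,n/(4N)\}$ disjoint groups of size $N$. Apply Lemma 2 to each ordered pair of distinct groups. By Markov's inequality, with probability at least $0.98$ its conclusion holds for at least half of the pairs. On this event,

$$\operatorname{err}(\mathbf K)\ge\varepsilon\sqrt{\frac{k(k-1)}2}\ge\frac{k\varepsilon}2\ge\frac{nw}{64L}\ge\frac{\eta\,n}{128L\,t^2\sqrt d}.$$

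Finally, $t\le4\Lambda$ and $d=800\lceil100L^2\rceil m$. ∎

Theorems 2 and 4 together give the law stated at the outset. Under the hypotheses of both,

$$\frac{c\,n}{\Lambda^2\sqrt m}\ \le\ \inf_{\text{rules of size }s}\ \sup_{\mathbf K}\ \big(\mathbb E\operatorname{err}(\mathbf K)^2\big)^{1/2}\ \le\ \frac{3n}{\sqrt m},$$

where $c$ is an absolute constant and $\mathbf K$ ranges over SPSD matrices with unit diagonal. If $l\le m^{1-\delta}$ for a fixed $\delta>0$ and $p$ is polynomial in $m$, then $\Lambda=O(1)$ and the two sides match up to a constant.

## 3 Consequences

### 3.1 Ensemble Nyström with trained weights

The ensemble of Theorem 3 is a rule of size $3p+1$, and the matrices of Theorem 4 almost surely have no zero entries. Its rate $n/\sqrt{l+\sqrt p}$ is therefore optimal up to $O(\Lambda^2)$, in the range of Theorem 4. For the original method, in which every expert has exactly $l$ columns, we can locate the end of the plateau.

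**Corollary 1.** *For every $l\ge2$ there is a distribution on a unit sphere such that, for the linear kernel and all sufficiently large $n$:*

*(a) One untruncated expert has root mean square Frobenius error at most $n/\sqrt l$.*

*(b) With probability at least $0.98$, every real linear combination of the first $l^2$ experts has Frobenius error at least $cn/(\sqrt l\log^2l)$, for an absolute constant $c>0$.*

*(c) With $O(l^2\log^4l)$ untruncated experts and optimal weights, the error is almost surely zero.*

*Proof.* Part (a) is (1). For (b), apply Theorem 4 with $p=s=l^2$. Then $m=2l$, $\Lambda=O(\log l)$ and $D=O(l\log^2l)$.

For (c), write $\mathbf P_{S_r}=\mathbf Z(\mathbf Z^\top\mathbf Z)^{-1}\mathbf Z^\top$, where $\mathbf Z\in\mathbb R^{D\times l}$ has columns $\mathbf y_i$, $i\in S_r$. For a nonzero symmetric $\Theta$, the quantity $\operatorname{tr}(\Theta\mathbf P_{S_r})$ is a rational function of $\mathbf Z$. It is not identically zero. Otherwise every $l$ eigenvalues of $\Theta$ would sum to zero, which forces $\Theta=0$ because $l<D$.

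Since $\mathbf Z$ has a density, each new projector almost surely lies outside any given proper subspace of the symmetric matrices. Thus $D(D+1)/2$ projectors span all symmetric matrices, including $\mathbf I$. The corresponding weights reproduce $\mathbf K$. ∎

The first set of experiments in [11] uses $l\ge60$ and $p\le30$, far below $l^2$. Corollary 1 shows that a plateau seen in that range need not be the limit of the optimally weighted method.

### 3.2 Structured cores

One might hope to replace the dense Nyström core by a small sparse, hierarchical or learned one, and to compensate by sampling more columns. Taking $l=1$ charges for all information about the core, and shows that this fails in the worst case.

**Corollary 2.** *Fix $\alpha>0$ and an $L$-regular kernel. Let $l=1$, $s\ge1$ and $p\le\min\{s^\alpha,2^{\sqrt s}\}$. On the matrices of Theorem 4, each rule of size $s$ has error $\Omega(n\,s^{-1/4})$ with probability at least $0.98$. The constant depends only on $\alpha$ and $L$.*

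*Proof.* Here $\Lambda=1+\log p/\log(2m)\le1+2\alpha$. ∎

So even with polynomially many columns, matching the guarantee $n/\sqrt k$ of standard Nyström requires size $\Omega(k^2)$, the size of its dense core.

For the linear kernel, Theorem 4 also bounds the spectral error. Any matrix $\mathbf K-\mathbf C\mathbf U\mathbf C^\top$ has rank at most $D$. Whenever $\mathbf C\mathbf U\mathbf C^\top$ comes from a rule of size $s$, the event of that theorem therefore implies

$$\|\mathbf K-\mathbf C\mathbf U\mathbf C^\top\|_2=\Omega\big(n/(\Lambda^3m)\big).$$

### 3.3 Distributed kernel regression

Divide-and-conquer ridge regression [20] and the Bayesian committee machine [16] evaluate the training kernel matrix only on its diagonal blocks. Theorem 4 limits all such predictors when the partition is random.

**Corollary 3.** *Fix an $L$-regular kernel and let $p\le2^l$. Draw $pl$ training points, a test point $\mathbf x$ and a point $\mathbf x'$ independently from the distribution of Theorem 4 with $s=0$. Split the training points at random into $p$ blocks of size $l$. Label them without noise by $f(\langle\cdot,\mathbf x'\rangle)$, which has unit norm in the kernel's Hilbert space.*

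*Any predictor that uses only the labels, the blocks $\mathbf W_r$, and the kernel values between $\mathbf x$ and the training points has mean squared error $\Omega\big(1/(l\log^4(2pl))\big)$. Kernel interpolation on all the training points has mean squared error at most $1/(pl)$.*

*Proof.* With $\mathbf x=\mathbf x_i$ and $\mathbf x'=\mathbf x_j$, the labels are $\mathbf C_{(j)}$ and the target is $\mathbf K_{ij}$. The predictor is thus a rule of size $0$ whose errors on all pairs have the same law. Its mean squared error is at least $n^{-2}\,\mathbb E\operatorname{err}(\mathbf K)^2$, and Theorem 4 applies.

For interpolation, let $\Sigma$ and $\widehat\Sigma$ be the population and empirical second-moment operators in feature space. Let $\mathbf Q$ project orthogonally to the training features. As in (1), the error is $\mathbb E\|\mathbf Q\Sigma\mathbf Q\|_F^2\le\mathbb E\|\Sigma-\widehat\Sigma\|_F^2\le1/(pl)$. ∎

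## 4 Summary and Open Questions

With disjoint, uniformly sampled blocks, and in the parameter range of Theorems 2 and 4, the best rule of size $s$ has the worst-case accuracy of $l+\sqrt s$ Nyström columns, up to logarithms. Saturation therefore cannot be removed by replacing the average with a cleverer untrained rule. Two rows and the diagonal blocks do not determine the missing entry, and quadratically many trained parameters are needed to make up the deficit.

Three questions remain. What is the exact logarithmic factor when $s\le l^2$? Does the law hold when each expert may compute its core from all $n$ rows of its columns at no charge? Does it hold for blocks chosen from the data, as in clustering or pivoting? The proof above covers neither of the last two settings.

## 5 Bibliographical and Historical Remarks

The ensemble method and the questions about its saturation come from [11]. The closest earlier lower bounds are those of Wang and Zhang [17]. They concern the conventional ensemble, a scalar mixture with cores $\mathbf W_r^+$, on an explicit family of matrices. Theorem 4 allows nonlinear rules and trained cores, and determines what the trained parameters are worth.

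The limit of an equally weighted ensemble is an expected Nyström approximation. Such expectations have been studied for determinantal sampling [14] and for sub-Gaussian sketches [7]. Garg and Dereziński [9] prove that averaging experts sampled by leverage scores improves regularized multiplicative approximation at a given cost. That criterion differs from the norm error studied here, so their result is compatible with ours. Hamm et al. [10] build the experts sequentially by boosting.

Cesa-Bianchi, Mansour and Shamir [4] prove lower bounds for kernel learning under limits on the rank or on the number of kernel evaluations. Here the rank is unrestricted, and the number of columns enters only through a logarithm. Space lower bounds for sketches of quadratic forms appear in [1]. There the query is given in known coordinates, whereas our queries are kernel rows whose law depends on the hidden landmarks.

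Several ingredients of the proofs are borrowed. The update in Theorem 3 is a randomized Kaczmarz step [15]. Hiding a quantity by matching moments is a standard device in statistical lower bounds; see Wu and Yang [19]. Chewi et al. [5] use spectra with matching moments and sums of Wishart matrices to prove lower bounds for block Krylov methods. They compare Wishart matrices with Gaussian ones, which needs dimension of order at least $l^3$ for an $l\times l$ block [3]. The product representation in Lemma 1 avoids that comparison and works when each level has dimension a constant multiple of $l$ or more. This is what gives the nearly linear dependence on $l$.

## References

1. A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, and Q. Zhang. On sketching quadratic forms. In *Innovations in Theoretical Computer Science*, 2016.
2. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
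3. S. Bubeck, J. Ding, R. Eldan, and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 49, 2016.
4. N. Cesa-Bianchi, Y. Mansour, and O. Shamir. On the complexity of learning with kernels. In *Conference on Learning Theory*, 2015.
5. S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. In *Foundations of Computer Science*, 2023.
6. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
7. M. Dereziński, F. Liang, Z. Liao, and M. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. In *Neural Information Processing Systems*, 2020.
8. P. Drineas and M. Mahoney. On the Nyström method for approximating a Gram matrix for improved kernel-based learning. *Journal of Machine Learning Research*, 6, 2005.
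9. S. Garg and M. Dereziński. Faster low-rank approximation and kernel ridge regression via the Block-Nyström method. arXiv:2506.17556, 2025.
10. K. Hamm, Z. Lu, W. Ouyang, and H. H. Zhang. Boosting Nyström method. arXiv:2302.11032, 2023.
11. S. Kumar, M. Mohri, and A. Talwalkar. Ensemble Nyström. In *Ensemble Machine Learning*. Springer, 2012.
12. A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *Neural Information Processing Systems*, 2007.
13. D. von Rosen. Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics*, 15, 1988.
14. J. Schreurs, M. Fanuel, and J. Suykens. Ensemble kernel methods, implicit regularization and determinantal point processes. arXiv:2006.13701, 2020.
15. T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15, 2009.
16. V. Tresp. A Bayesian committee machine. *Neural Computation*, 12, 2000.
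17. S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *Journal of Machine Learning Research*, 14, 2013.
18. C. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. In *Neural Information Processing Systems*, 2000.
19. Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.
20. Y. Zhang, J. Duchi, and M. Wainwright. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *Journal of Machine Learning Research*, 16, 2015.
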